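\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pdim}{\mathrm{Pdim}}

\title{A short proof of the generalization bound for remaining useful life prediction from complete degradation trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A remaining useful life (RUL) predictor is scored by its squared error averaged over the life of a unit. Le and Nguyen state a distribution-free bound on the uniform deviation of this score, in terms of the number $n$ of trajectories and the pseudo-dimension $p$ of the predictors. Their proof quotes a theorem that needs the pseudo-dimension of the time-averaged losses, which can be infinite even when $p=1$. This paper gives a short, complete proof. One random time and one random threshold turn the loss on a whole trajectory into the expectation of a single bit. Jensen's inequality and Sauer's counting lemma then give the stated bound for $2n\ge p$, with $\log(2/\delta)$ in place of $\log(4/\delta)$. No uniform convergence theorem, covering number or contraction inequality is needed. For $2n<p$ we show that the stated bound is trivial, undefined or false, so the proof covers its entire range of validity.
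\end{abstract}

\section{Introduction}

Each complete degradation trajectory (CDT) costs one unit run to failure, so it matters how many are needed before training error becomes a reliable guide to error in service. The main theorem of Le and Nguyen~\cite[Theorem~1]{le2026} answers this question. For a class $\cH$ of predictors with values in $[0,B]$ and pseudo-dimension $p$, it asserts that with probability at least $1-\delta$ the population and empirical risks satisfy
\begin{equation}
\label{eq:source}
\sup_{h\in\cH}\bigl|\cR(h)-\hat\cR_n(h)\bigr|\le B^2\sqrt{\frac{2p\log(2en/p)+2\log(4/\delta)}{n}}.
\end{equation}
It concludes that $O(B^4p/\varepsilon^2)$ trajectories, up to logarithmic factors, suffice for accuracy $\varepsilon$.

Two operations separate a predictor from its loss: squaring the error and averaging over time. A proof of~\eqref{eq:source} has to pass through both without enlarging $p$ or the constant. We do so by writing both as expectations, which are then absorbed by the same application of Jensen's inequality that introduces the ghost sample. The contributions are:
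\begin{enumerate}
\item A three-step elementary proof of~\eqref{eq:source} (Theorem~\ref{thm:main}), with an explicit sample complexity (Corollary~\ref{cor:sample}).
\item A proof that the condition $2n\ge p$, left implicit in~\cite{le2026}, excludes no nontrivial valid case (Proposition~\ref{prop:range}).
\item An example showing that the theorem quoted in the original proof does not by itself imply~\eqref{eq:source} (Proposition~\ref{prop:infinite}).
\end{enumerate}
The two propositions explain the scope of the theorem and play no part in its proof.

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:formulation} fixes the setting. The proof is in Section~\ref{sec:results}. Sections~\ref{sec:numerical}--\ref{sec:conclusion} contain a numerical illustration, a discussion and the conclusion.

\section{Related Work}
\label{sec:related}

\subsection{Sample Size for Prognostics}

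The only earlier argument for~\eqref{eq:source} that we know is the one in~\cite{le2026}. It observes that the trajectory losses are independent and bounded, and then quotes a pseudo-dimension bound. Such bounds, for example~\cite[Theorem~11.8]{mohri2018}, involve the pseudo-dimension of the \emph{loss} class, which is not estimated in~\cite{le2026}. Aggregation is known to increase combinatorial dimensions. Srebro, Alon and Jaakkola~\cite{srebro2004} showed this for sums of functions, and Sabato and Tishby~\cite{sabato2012} for bags of instances. Proposition~\ref{prop:infinite} is a continuous-time example of the same kind.

\subsection{Statistical Learning Theory}

The ghost sample and the counting of patterns are due to Vapnik and Chervonenkis~\cite{vc1971}. Carrying out their argument with Jensen's inequality and exponential moments is standard~\cite[Chapter~3]{devroye2001}. Using convexity to remove an inner average is familiar from $U$-statistics~\cite{hoeffding1963,nolan1987}.

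The closest proof to ours is that of Portier~\cite{portier2026}. He obtains relative deviation bounds for VC-subgraph classes by writing $f(x)=\int_0^1\ind\{s<f(x)\}\,ds$ and symmetrizing with Jensen's inequality. Steps~2 and~3 below follow the same pattern. His uniform threshold, applied to the trajectory loss, would again require the dimension of the loss class.

\subsection{Threshold Representations of the Squared Error}

The squared error is a mixture of threshold errors, in which the threshold $s$ has weight $2|s-y|$ when the target is $y$. This is a case of the representation of Ehm, Gneiting, Jordan and Kr\"uger~\cite{ehm2016}. For binary targets, see Schervish~\cite{schervish1989} and the reduction to classification of Langford and Zadrozny~\cite{langford2005}. What we add is to use this weight as a \emph{target-dependent probability law} for the threshold, at a random time of the trajectory. This is what preserves the constants in~\eqref{eq:source}.

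\section{Problem Formulation}
\label{sec:formulation}

\subsection{Degradation Model and CDT Data}

A CDT is a pair $Z=(X(\cdot),T)$, consisting of a failure time $T\in(0,\infty)$ and a sensor path $X:[0,T]\to\mathbb{R}^d$. The target at time $t$ is the capped RUL $R(t)=\min(T-t,B)$. The dataset is $\cS_n=(Z_1,\dots,Z_n)$. In~\cite{le2026} the health indicator has the form
\begin{equation}
\label{eq:model}
X(t)=D(t/T;\theta)+\sigma\,\omega(t),
\end{equation}
with a Lipschitz degradation curve $D$ rising from $0$ to $1$, a random parameter $\theta$ and a Wiener process $\omega$. We use this form only in the counterexamples.

\subsection{Hypothesis Class and Loss Function}

Let $\cH$ be a class of functions $h:\mathbb{R}^d\times\mathbb{R}_+\to[0,B]$. Put
\[
\ell(h,Z)=\frac1T\int_0^T\bigl(h(X(t),t)-R(t)\bigr)^2dt,\qquad
\cR(h)=\E\,\ell(h,Z),\qquad
\hat\cR_n(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i),
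\]
and $\Delta_n=\sup_{h\in\cH}|\cR(h)-\hat\cR_n(h)|$. Since $\ell$ takes values in $[0,B^2]$, always $\Delta_n\le B^2$.

\begin{definition}[Sample Complexity]
The number $n^*(\varepsilon,\delta,\cH)$ is the least $n$ for which $\Prob(\Delta_n\le\varepsilon)\ge1-\delta$.
\end{definition}

\subsection{Complexity Measures}

Given inputs $z_1,\dots,z_m$ and real thresholds $s_1,\dots,s_m$, the \emph{pattern} of $h$ is the vector $(\ind\{h(z_j)>s_j\})_{j\le m}$. The pseudo-dimension $\Pdim(\cH)$ is the largest $m$ for which some choice of inputs and thresholds yields all $2^m$ patterns. If $\Pdim(\cH)=p\ge1$, Sauer's lemma~\cite{sauer1972,vc1971} says that for every such choice
\begin{equation}
\label{eq:sauer}
\#\{\text{patterns of }h:\ h\in\cH\}\le(em/p)^p\qquad\text{whenever }m\ge p.
\end{equation}
Appendix~\ref{app:sauer} recalls the standard short proof.

\subsection{Standing Assumptions}

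\begin{assumption}[Independent Units]
\label{ass:iid}
The trajectories $Z_1,\dots,Z_n$ are independent copies of $Z$, and $1\le p=\Pdim(\cH)<\infty$.
\end{assumption}

As usual, paths and predictors are jointly measurable and suprema over $\cH$ are taken to be measurable. The latter is automatic for countable classes and, on a complete probability space, for Borel-parametrized classes such as neural networks. The lifetime bounds and the Lipschitz condition of~\cite{le2026} are not needed.

\section{Main Theoretical Results}
\label{sec:results}

\subsection{Sample Complexity for RUL Prediction}

\begin{theorem}[Generalization Bound]
\label{thm:main}
Under Assumption~\ref{ass:iid}, let $2n\ge p$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\Delta_n\le B^2\sqrt{\frac{2p\log(2en/p)+2\log(2/\delta)}{n}}.
\end{equation}
In particular, \eqref{eq:source} holds.
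\end{theorem}

\begin{proof}
Dividing predictions and targets by $B$, we may assume that both lie in $[0,1]$ and that $B=1$.

\emph{Step~1 (One bit per trajectory).} Given $Z$, draw $t$ uniformly from $[0,T]$ and set $z=(X(t),t)$ and $y=R(t)$. Then draw a threshold $U$ with density $2|s-y|$ on $[0,1)$. This density has mass $y^2+(1-y)^2\le1$; put the remaining mass at $U=1$. Call $Q=(z,y,U)$ a \emph{probe} of $Z$, and define
\[
b(h,Q)=\bigl|\ind\{h(z)>U\}-\ind\{y>U\}\bigr|\in\{0,1\}.
\]
This bit is $1$ exactly when $\min(h(z),y)\le U<\max(h(z),y)$. The integral of $2|s-y|$ over that interval is $(h(z)-y)^2$. Averaging over $t$ gives
\begin{equation}
\label{eq:bit}
\E\bigl[b(h,Q)\mid Z\bigr]=\ell(h,Z)\qquad\text{for every }h\in\cH.
\end{equation}

\emph{Step~2 (Symmetrization).} Independently draw one probe $Q_i$ of each $Z_i$, and one probe $Q_i'$ of each of $n$ fresh trajectories. The $2n$ probes are i.i.d. Set $v_i(h)=b(h,Q_i)-b(h,Q_i')\in\{-1,0,1\}$. By~\eqref{eq:bit},
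\[
n\bigl(\hat\cR_n(h)-\cR(h)\bigr)=\E\Bigl[\sum_{i=1}^n v_i(h)\Bigm|\cS_n\Bigr].
\]
Let $\lambda>0$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the probes. Then
\begin{equation}
\label{eq:sym}
\E\,e^{\lambda n\Delta_n}\le\E\sup_{h\in\cH}e^{\lambda|\sum_i v_i(h)|}=\E\sup_{h\in\cH}e^{\lambda|\sum_i\xi_i v_i(h)|}.
\end{equation}
The inequality is Jensen's, applied conditionally on $\cS_n$. The equality holds because exchanging $Q_i$ and $Q_i'$ preserves the joint law of the probes and negates $v_i(h)$ for all $h$ at once.

\emph{Step~3 (Counting).} Fix the probes. The vector $v(h)$ is determined by the pattern of $h$ on their $2n$ pairs $(z,U)$. By~\eqref{eq:sauer}, it takes at most $N=(2en/p)^p$ values. For each value $v$,
\[
\E_\xi\,e^{\lambda|\sum_i\xi_iv_i|}\le2\prod_{i=1}^n\cosh(\lambda v_i)\le2e^{n\lambda^2/2}.
\]
Bounding the last supremum in~\eqref{eq:sym} by the sum over these values gives $\E e^{\lambda n\Delta_n}\le2Ne^{n\lambda^2/2}$. By Markov's inequality,
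\[
\Prob(\Delta_n>\lambda)\le e^{-n\lambda^2}\,\E\,e^{\lambda n\Delta_n}\le2Ne^{-n\lambda^2/2}.
\]
The choice $\lambda=\sqrt{2\log(2N/\delta)/n}$ gives~\eqref{eq:main}.
\end{proof}

\begin{corollary}[Number of Trajectories]
\label{cor:sample}
For $0<\varepsilon\le B^2$ and $\delta\in(0,1)$,
\begin{equation}
\label{eq:nstar}
n^*(\varepsilon,\delta,\cH)\le\left\lceil\frac{4B^4}{\varepsilon^2}\left(p\log\frac{8B^4}{\varepsilon^2}+\log\frac2\delta\right)\right\rceil.
\end{equation}
Up to logarithmic factors this is $O(B^4p/\varepsilon^2)$, and it is $O(B^4WL\log W/\varepsilon^2)$ for piecewise-linear networks with $W$ weights and $L$ layers.
\end{corollary}

\begin{proof}
Let $u=\varepsilon/B^2$, and let $n$ be at least the right side of~\eqref{eq:nstar}. Then $2n\ge p$. The inequality $\log(ea)\le a$ with $a=nu^2/(4p)$ gives
\[
2p\log\frac{2en}{p}+2\log\frac2\delta\le\frac{nu^2}{2}+2p\log\frac8{u^2}+2\log\frac2\delta\le nu^2.
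\]
So the right side of~\eqref{eq:main} is at most $\varepsilon$. For networks we substitute, as in~\cite{le2026}, the bound $p=O(WL\log W)$ of Bartlett et al.~\cite{bartlett2019}, valid for piecewise-linear activations with a fixed number of pieces.
\end{proof}

\begin{remark}[Removing the Logarithm]
The sample complexity in~\cite{le2026} is claimed up to logarithmic factors. Step~1 also gives a bound without them, if two classical results are quoted. First, for $\{0,1\}$-valued functions of VC dimension at most $p$, the expected uniform deviation of the mean of $n$ i.i.d.\ observations is at most $C\sqrt{p/n}$, with $C$ absolute~\cite[Chapters~3--4]{devroye2001}. The class $\{b(h,\cdot)\}$ has VC dimension at most $p$, so~\eqref{eq:bit} and Jensen's inequality give $\E\Delta_n\le CB^2\sqrt{p/n}$. Second, changing one trajectory changes $\Delta_n$ by at most $B^2/n$, so the bounded differences inequality~\cite[Chapter~2]{devroye2001} gives $\Prob(\Delta_n>\E\Delta_n+rB^2)\le e^{-2nr^2}$ for $r>0$. Hence $n^*\le\lceil B^4(2C^2p+\log(1/\delta))/\varepsilon^2\rceil$.
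\end{remark}

\subsection{The Range of Sample Sizes}

Inequality~\eqref{eq:source} is printed without a condition on $n$, although its radicand becomes negative when $p/n$ is large enough. The next result settles the range not covered by Theorem~\ref{thm:main}.

\begin{proposition}[No Nontrivial Bound for Small Samples]
\label{prop:range}
Let $n\le p$, $B>0$, $c\in[0,1)$ and $\delta\in(0,1)$. There are a power-law model~\eqref{eq:model} satisfying the assumptions of~\cite{le2026} and a class $\cH$ of pseudo-dimension $p$ such that $\Prob(\Delta_n>cB^2)>\delta$.
\end{proposition}

The construction is in Appendix~\ref{app:range}. Now suppose that $2n<p$ and that the right side of~\eqref{eq:source} is defined. If it is at least $B^2$, then~\eqref{eq:source} holds because $\Delta_n\le B^2$. If it is smaller, Proposition~\ref{prop:range} is a counterexample. Thus~\eqref{eq:source} has been proved for every triple $(n,p,\delta)$ for which it is true.

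\subsection{Complexity of the Trajectory Losses}

\begin{proposition}[Time Averaging Destroys Finite Pseudo-Dimension]
\label{prop:infinite}
There is a class $\cH$ with $\Pdim(\cH)=1$ whose loss class $\{\ell(h,\cdot):h\in\cH\}$ has infinite pseudo-dimension on continuous trajectories with $T=1$.
\end{proposition}

The construction is in Appendix~\ref{app:infinite}. Theorem~\ref{thm:main} applies to this class with $p=1$, because it counts patterns on probes and never on whole trajectories.

\section{Numerical Illustration}
\label{sec:numerical}

The three small-sample cases all occur at benchmark sizes considered in~\cite{le2026}. Take $\delta=0.05$. For the turbofan values $(n,p)=(100,320)$, the right side of~\eqref{eq:source} is about $1.87B^2$, which is trivially valid. For the battery values $(124,640)$ it is about $0.78B^2$, which Proposition~\ref{prop:range} rules out as a distribution-free guarantee. For the bearing values $(6,130)$ the radicand is negative. The benchmark comparisons in~\cite{le2026} use a separately calibrated formula, which these figures do not test.

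\section{Discussion}

\subsection{Comparison With Other Arguments}

The argument in~\cite{le2026} delegates its work to a uniform convergence theorem. A proof of that theorem already contains symmetrization, counting and a tail estimate, and by Proposition~\ref{prop:infinite} it still does not give~\eqref{eq:source}.

A routine repair would pass to Rademacher averages and move the time integral outside the supremum. It would then remove the square by contraction, bound the remaining average in terms of $p$, and finish with the bounded differences inequality. The passage to Rademacher averages and the contraction each cost a constant factor. In the proof above, identity~\eqref{eq:bit} handles the square and the time integral together, and a single exponential moment gives the tail.

\subsection{Limitations and Extensions}

This paper concerns Theorem~1 of~\cite{le2026} and makes no claim about the other results there. Independence across units is used in Step~2, while dependence within a trajectory is unrestricted.

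The square enters only in Step~1. Let $\varphi(u,y)$ be a continuous loss that vanishes at $u=y$, does not decrease as $u$ moves away from $y$, and satisfies $\varphi(0,y)+\varphi(B,y)\le M$. Draw $U$ from the variation measure of $\varphi(\cdot,y)/M$ on $[0,B)$, with the remaining mass at $B$. The same proof gives~\eqref{eq:main} for this loss, with $M$ in place of $B^2$. For the absolute error one may take $M=B$.

\section{Conclusion}
\label{sec:conclusion}

After normalization, the time-averaged squared error of an RUL predictor is the probability that it answers one random threshold question wrongly. This identity reduces the generalization bound of Le and Nguyen to counting patterns on $2n$ points, with no loss in the dimension or the constants.

\appendix

\section{Proof of Sauer's Lemma}
\label{app:sauer}

Let $V\subseteq\{0,1\}^m$ shatter no $p+1$ coordinates, meaning that no projection onto $p+1$ coordinates is onto. We show that $|V|\le\Phi_p(m):=\sum_{k\le p}\binom mk$. If $m=0$ or $p=0$, then $|V|\le1$. Otherwise let $V'$ be the projection of $V$ onto the first $m-1$ coordinates, and let $V''$ consist of those members of $V'$ that have both extensions in $V$. Then $V'$ shatters no $p+1$ coordinates and $V''$ shatters no $p$ coordinates. By induction on $m$,
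\[
|V|=|V'|+|V''|\le\Phi_p(m-1)+\Phi_{p-1}(m-1)=\Phi_p(m).
\]
For $m\ge p\ge1$ we have $(p/m)^p\Phi_p(m)\le(1+p/m)^m\le e^p$, which gives~\eqref{eq:sauer}. \qed

\section{Proof of Proposition~\ref{prop:range}}
\label{app:range}

Choose a constant lifetime $T\in(0,B)$ and an integer $K\ge p$ with $(1-n/K)(1-T/B)>c$. Let $X(t)=(t/T)^\beta+\sigma\omega(t)$, with $\beta$ uniform on $I=\{2,\dots,K+1\}$. Let $j(x,t)$ be the least $j\in I$ that minimizes $|x-(t/T)^j|$. Take $\cH$ to consist of the functions
\[
h_J(x,t)=B\,\ind\{j(x,t)\in J\},\qquad J\subseteq I,\ |J|\le p.
\]
Shattered inputs must have thresholds in $[0,B)$ and distinct values of $j(x,t)$, and the all-ones pattern allows at most $p$ of them. Any $p$ inputs with distinct values are shattered, and such inputs exist. So $\Pdim(\cH)=p$.

Fix $\beta$, $\omega$ and $t\in(0,T)$. Then $j(X(t),t)=\beta$ for all sufficiently small $\sigma$. By dominated convergence, as $\sigma\to0$,
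\[
\ell(h_J,Z)\to\frac{T^2}{3}+(B^2-BT)\,\ind\{\beta\in J\},\qquad
\cR(h_J)\to\frac{T^2}{3}+(B^2-BT)\frac{|J|}{K}
\]
for each of the finitely many sets $J$. Let $J$ be the set of exponents in the sample, so that $|J|\le n\le p$. Then, almost surely,
\[
\liminf_{\sigma\to0}\Delta_n\ge(B^2-BT)(1-n/K)>cB^2.
\]
Hence $\Prob(\Delta_n>cB^2)\to1$, and any sufficiently small $\sigma>0$ works. \qed

\section{Proof of Proposition~\ref{prop:infinite}}
\label{app:infinite}

Take $d=1$, $B=3$ and $h_j(x,t)=3\cdot\ind\{j<x<j+1\}$ for $j=1,2,\dots$. These functions have disjoint supports, so $\Pdim(\cH)=1$. With $T=1$ we have $R(t)=1-t$ and
\[
\ell(h_j,Z)=\frac13+\int_0^1(3+6t)\,\ind\{j<X(t)<j+1\}\,dt.
\]
Fix $m$, put $K=2^m$, and list the subsets of $\{1,\dots,m\}$ as $J_1,\dots,J_K$. For $i\le m$, let $X_i$ be a strictly increasing, piecewise-linear path from $0$ to $K+1$ that crosses $(j,j+1)$ in time $1/(2K)$ if $i\in J_j$, and in time $1/(8K)$ otherwise. The remaining time, at least $1/2$, is spent in $[0,1]$. Put $Z_i=(X_i,1)$.

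Since $3\le3+6t\le9$, the quantity $\ell(h_j,Z_i)-1/3$ is at least $12/(8K)$ if $i\in J_j$, and at most $9/(8K)$ otherwise. The common threshold $1/3+10/(8K)$ therefore yields all $2^m$ patterns on $Z_1,\dots,Z_m$. As $m$ is arbitrary, the pseudo-dimension is infinite. \qed

\begin{thebibliography}{99}

\bibitem{le2026}
H.~H.~Le and K.-A.~Nguyen, ``Generalization bounds and sample complexity for remaining useful life prediction from complete degradation trajectories,'' arXiv:2607.23454, 2026.

\bibitem{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar, \emph{Foundations of Machine Learning}, 2nd~ed. Cambridge, MA, USA: MIT Press, 2018.

\bibitem{srebro2004}
N.~Srebro, N.~Alon, and T.~S.~Jaakkola, ``Generalization error bounds for collaborative prediction with low-rank matrices,'' in \emph{Advances in Neural Information Processing Systems}, vol.~17, 2004.

\bibitem{sabato2012}
S.~Sabato and N.~Tishby, ``Multi-instance learning with any hypothesis class,'' \emph{J.\ Mach.\ Learn.\ Res.}, vol.~13, pp.~2999--3039, 2012.

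\bibitem{vc1971}
V.~N.~Vapnik and A.~Ya.~Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab.\ Appl.}, vol.~16, no.~2, pp.~264--280, 1971.

\bibitem{devroye2001}
L.~Devroye and G.~Lugosi, \emph{Combinatorial Methods in Density Estimation}. New York, NY, USA: Springer, 2001.

\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J.\ Amer.\ Statist.\ Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{nolan1987}
D.~Nolan and D.~Pollard, ``$U$-processes: Rates of convergence,'' \emph{Ann.\ Statist.}, vol.~15, no.~2, pp.~780--799, 1987.

\bibitem{portier2026}
F.~Portier, ``A uniform relative deviation inequality for VC-subgraph classes,'' arXiv:2607.11719, 2026.

\bibitem{ehm2016}
W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger, ``Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings,'' \emph{J.\ R.\ Stat.\ Soc.\ Ser.~B}, vol.~78, no.~3, pp.~505--562, 2016.

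\bibitem{schervish1989}
M.~J.~Schervish, ``A general method for comparing probability assessors,'' \emph{Ann.\ Statist.}, vol.~17, no.~4, pp.~1856--1879, 1989.

\bibitem{langford2005}
J.~Langford and B.~Zadrozny, ``Estimating class membership probabilities using classifier learners,'' in \emph{Proc.\ 10th Int.\ Workshop Artif.\ Intell.\ Statist.}, 2005, pp.~198--205.

\bibitem{sauer1972}
N.~Sauer, ``On the density of families of sets,'' \emph{J.\ Combin.\ Theory Ser.~A}, vol.~13, no.~1, pp.~145--147, 1972.

\bibitem{bartlett2019}
P.~L.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{J.\ Mach.\ Learn.\ Res.}, vol.~20, no.~63, pp.~1--17, 2019.

\end{thebibliography}
\end{document}
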